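# The Alternating Direction Search Algorithm in Strictly Convex Spaces: Convergence and the Dimension of the Cluster Set

Claude

*Autonomous unpublished manuscript*

Let $U$ be an $n$-dimensional subspace of a strictly convex normed space $X$. The alternating direction search approximates $f\in X$ from $U$ by successive one-dimensional best approximations along finitely many fixed directions. Pinkus and Wulbert asked whether it converges. We prove that, whatever the order of the directions, it either converges or has a cluster set of topological dimension between $1$ and $n-3$. In particular, it always converges when $n\le3$. Both statements are sharp. Suppose that $n\ge4$, that $U\ne X$, and that the directions form a basis of $U$. Given a continuum in $S^{n-3}$, an arbitrarily small change of the norm makes the cyclic search cluster on an affine copy of it, for an open set of $f$. After another such change there is an $f$ for which the cyclic, greedy and random searches all diverge. These changes preserve strict and uniform convexity.

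## 1. INTRODUCTION

Let $X$ be a real normed linear space, and let the nonzero elements $u_1,\dots,u_m$ span an $n$-dimensional subspace $U$. Given $f\in X$ and indices $i(k)\in\{1,\dots,m\}$, put $u^{(0)}=0$ and
$$u^{(k+1)}=u^{(k)}+t_ku_{i(k)},$$
where $t_k$ minimizes $\|f-u^{(k)}-tu_{i(k)}\|$. We call $\{u^{(k)}\}$ a *search sequence*. The *cyclic* algorithm takes the indices in the order $1,\dots,m,1,\dots$. The *greedy* algorithm takes at each stage an index giving the smallest new error. If $X$ is strictly convex, each $t_k$ is unique.

The first question raised by Pinkus and Wulbert [5] is whether $\{u^{(k)}\}$ converges. They gave a cycle in $l_1^3$, which exploits the nonuniqueness of $t_k$. For strictly convex $X$ they proved that each cluster point of the cyclic algorithm is *stationary*, meaning that none of the directions improves it. They proved the same for the greedy algorithm. If $X$ is also smooth, the only stationary point is the best approximant, and one recovers the convergence theorem of Sullivan and Atlestam [8]; see Pinkus [4] for infinite-dimensional subspaces. Without smoothness there may be a continuum of stationary points with the same error, and convergence was left undecided.

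In optimization this method is called exact coordinate descent. Powell [6] made it cycle near six edges of a cube, using a nonconvex function. Bolte and Pauwels [2] made it diverge for a smooth convex function of two variables which is not strictly convex. Tseng [10] studied cluster points for nondifferentiable functions. Xu and Yin [12] obtained convergence of the whole sequence from the Kurdyka–Łojasiewicz inequality, assuming among other things that the nonsmooth part of the function is separable. Voráček and Werner [11] proved convergence for maxima of finitely many affine functions, under a boundedness condition and a particular rule for breaking ties. None of these results settles the case of a strictly convex norm.

We show that the answer depends on the dimension. In Section 2 we prove that, in a strictly convex space, the cluster set of a divergent search sequence has topological dimension between $1$ and $n-3$. Hence every search sequence converges if $n\le3$. The number and order of the directions are arbitrary here.

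The remaining sections show that this is best possible. They assume that $m=n\ge4$ and $U\neq X$, and construct strictly convex norms, depending on the basis, which are arbitrarily close to the given one. Section 3 contains two tools. In Section 4 every continuum in $S^{n-3}$ is realized, up to an affine map, as a cluster set of the cyclic algorithm. In Section 5 we construct a divergent example in which exactly one direction reduces the error at each stage, so that the choice of order is of no help. Thus a basis of a proper subspace gives convergence for all $f$ and all equivalent strictly convex norms if and only if $n\le 3$. This holds for both the cyclic and the greedy algorithm.

Throughout, $|\cdot|$ is the Euclidean norm and $e_1,\dots,e_n$ is the standard basis of $\mathbb R^n$. A *continuum* is a nonempty compact connected set. In estimates, $c$ and $C$ are positive constants which may change from line to line.

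## 2. THE CLUSTER SET

Let $X$ be strictly convex. Identify $U$ with $\mathbb R^n$ and set $F(x)=\|f-x\|^2$. We use only that $F$ is strictly convex and tends to infinity with $|x|$. We may assume that no two of the $u_i$ are parallel.

Let $\{x^{(k)}\}$ be a search sequence for $F$, so that $x^{(k+1)}$ minimizes $F$ on $x^{(k)}+\mathbb Ru_{i(k)}$. Let $\Gamma$ be its cluster set, and put
$$\sigma=\lim F(x^{(k)}),\qquad \Delta_k=F(x^{(k)})-F(x^{(k+1)})\ge0 .$$
Then $F=\sigma$ on $\Gamma$.

**LEMMA 2.1.** *We have $|x^{(k+1)}-x^{(k)}|\to0$, and $\Gamma$ is a continuum.*

*Proof.* The sequence is bounded. Suppose that $x^{(k)}\to x$ and $x^{(k+1)}\to x'$ along a subsequence. The value of $F$ at the midpoint of $x^{(k)}$ and $x^{(k+1)}$ is at least $F(x^{(k+1)})$. Hence $F((x+x')/2)\ge\sigma=F(x)=F(x')$, which forces $x=x'$. A bounded sequence whose steps tend to zero has a connected cluster set. ∎

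The following criterion holds in every dimension. We write $\partial F$ for the subdifferential.

**PROPOSITION 2.2.** *Let $x^*\in\Gamma$, and assume that*

(a) *$\partial F(x^*)$ spans a space of dimension at most two;*

(b) *no element of $\partial F(x^*)$ is orthogonal to two of the $u_i$.*

*Then $x^{(k)}\to x^*$.*

The difficulty is that a step may be very long in comparison with $\Delta_k$. We therefore make no attempt to bound the length of the path. We construct instead a quantity which such steps almost conserve.

Translate so that $x^*=0$. If $0\in\partial F(0)$, then $\sigma=\min F$ and $\Gamma=\{0\}$. Assume that $0\notin\partial F(0)$.

Call a convex function $G$ *steep along $v$* if $\langle p,v\rangle\ne0$ for all $p\in\partial G(0)$. The subdifferential has compact convex values and is upper semicontinuous. So in this case $\langle p,v\rangle$ has one sign, and is bounded away from zero, for all subgradients $p$ at points near $0$. In particular, $G$ is monotone along $v$ near $0$, with $|G(x+tv)-G(x)|\ge c|t|$.

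Call $u_i$ *flat* if some $p_i\in\partial F(0)$ is orthogonal to it. Along the other directions $F$ is steep. For flat $u_i$ put
$$F_i(x)=\min_tF(x+tu_i),\qquad G_i=F-F_i\ge0 .$$
The function $F_i$ is convex, $F_i(0)=\sigma$, and $p_i\in\partial F_i(0)$. Every element of $\partial F_i(0)$ belongs to $\partial F(0)$ and is orthogonal to $u_i$. By (b), $F_i$ is steep along $u_j$ for all $j\ne i$.

By (a), and since $0\notin\partial F(0)$, the $p_i$ lie in an open half-plane. By (b), no two are proportional. Number the flat directions $u_1,\dots,u_r$ in the angular order of the $p_i$.

If $i<l<j\le r$, then $p_l$ is a positive combination of $p_i$ and $p_j$. Hence $\langle p_i,u_l\rangle$ and $\langle p_j,u_l\rangle$ have opposite signs. The same is true of subgradients of $F_i$ and $F_j$ at any $x$ near $0$. For each real $t$ we therefore have $F(x+tu_l)\ge F_i(x)$ or $F(x+tu_l)\ge F_j(x)$. Thus, near $0$,
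$$G_l\le\max\{G_i,G_j\},\qquad i\le l\le j. \tag{1}$$

**LEMMA 2.3.** *On some ball about $0$ there are Lipschitz maps $\Theta_1,\dots,\Theta_r$ into $\mathbb R^n$, vanishing at $0$, such that*

(i) *$\Theta_i$ is constant on segments parallel to $u_i$;*

(ii) *$\Theta_i(x)=0$ only if $x\in\mathbb Ru_i$;*

(iii) *$|\Theta_i-\Theta_j|\le C(G_i+G_j)$.*

*Proof.* Let $\Theta_1$ be the orthogonal projection onto $u_1^\perp$. Suppose that $i<r$ and that $\Theta_i$ has been defined. The function $H=F_i-F_{i+1}$ is Lipschitz near $0$ and vanishes at $0$. Along $u_{i+1}$ only $F_i$ varies, and along $u_i$ only $F_{i+1}$ varies. So near $0$ the function $H$ is monotone along both directions, with slopes bounded away from zero.

For small $x$, the line $x+\mathbb Ru_{i+1}$ consequently contains exactly one point $Rx$ near $0$ with $H(Rx)=0$, and
$$|Rx-x|\le C|H(x)| . \tag{2}$$
Apply (2) at the point $Rx+x'-x$, which lies on $x'+\mathbb Ru_{i+1}$. This gives $|Rx'-Rx|\le C|x'-x|$. On a smaller ball we now define $\Theta_{i+1}=\Theta_i\circ R$.

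Property (i) is clear. If $\Theta_{i+1}(x)=0$, then $Rx\in\mathbb Ru_i$. Since $H(Rx)=H(0)$, monotonicity along $u_i$ gives $Rx=0$. This proves (ii). By (2),
$$|\Theta_{i+1}-\Theta_i|\le C|G_{i+1}-G_i| .$$
Summing these inequalities and using (1), we obtain (iii). ∎

*Proof of Proposition 2.2.* Suppose that $x^{(k)}\not\to0$. Choose $\rho>0$ so that $|x^{(k)}|\ge\rho$ infinitely often and all the above holds in the ball of radius $2\rho$. Let $a$ run through a sequence of indices with $x^{(a)}\to0$. Let $b$ be the first index after $a$ with $|x^{(b)}|\ge\rho$. Then $|x^{(b)}|\to\rho$, and $\eta=F(x^{(a)})-\sigma\to0$.

Between $a$ and $b$, a step in a direction which is not flat has length at most $C\Delta_k$. Such steps have total length at most $C\eta$. So for large $a$ there are also steps in flat directions. Let these be the steps $k_1<\dots<k_N$, with directions $u_{j_1},\dots,u_{j_N}$. Let $d_\nu$ be the distance travelled strictly between steps $k_\nu$ and $k_{\nu+1}$.

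During step $k_\nu$ the map $\Theta_{j_\nu}$ is constant, while $G_{j_\nu}$ falls from $\Delta_{k_\nu}$ to $0$. At the start of step $k_{\nu+1}$ we thus have $G_{j_\nu}\le Cd_\nu$ and $G_{j_{\nu+1}}=\Delta_{k_{\nu+1}}$. By (iii),
$$|\Theta_{j_{\nu+1}}(x^{(k_{\nu+1})})-\Theta_{j_\nu}(x^{(k_\nu)})|\le C(d_\nu+\Delta_{k_{\nu+1}}).$$
Adding these estimates, and allowing for the steps before $k_1$ and after $k_N$, we get
$$|\Theta_{j_N}(x^{(b)})|\le C(|x^{(a)}|+\eta)\to0 .$$

Pass to a subsequence on which $j_N=j$ is fixed and $x^{(b)}\to x'$. Then $|x'|=\rho$ and $F(x')=\sigma$, and (ii) gives $x'\in\mathbb Ru_j$. Thus $0$ and $x'$ both minimize $F$ on $\mathbb Ru_j$, contrary to strict convexity. ∎

We need three classical facts. The first is due to Anderson and Klee [1]; see also [7, Section 2.2]. The other two are in [3, Chapters VII and III].

(A) The boundary points of a convex body in $\mathbb R^n$ at which the normal cone has dimension at least $n-d$ are covered by countably many compact sets of finite $d$-dimensional Hausdorff measure.

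(B) A subset of $\mathbb R^n$ with zero $(d+1)$-dimensional Hausdorff measure has topological dimension at most $d$.

(C) A countable union of compact subsets of $\mathbb R^n$, each of topological dimension at most $d$, has topological dimension at most $d$.

**THEOREM 2.4.** *Let $X$ be strictly convex, let $u_1,\dots,u_m$ span an $n$-dimensional subspace, and let $f\in X$. Every search sequence either converges, or has as its cluster set a continuum $\Gamma$ whose topological dimension satisfies*
$$1\le\dim\Gamma\le n-3 .$$
*In particular, every search sequence converges if $n\le3$.*

*Proof.* Suppose that the sequence diverges. Then $\Gamma$ is a continuum with more than one point, so $\dim\Gamma\ge1$ and $\sigma>\min F$. The set $K=\{F\le\sigma\}$ is a strictly convex body, and $\Gamma\subset\partial K$. Subgradients of $F$ on $\partial K$ are nonzero outer normals of $K$.

At each point of $\Gamma$, one of the conditions of Proposition 2.2 fails. This is impossible if $n\le2$, so let $n\ge3$. By (A) and (B), the points of $\partial K$ where (a) fails are covered by countably many compact sets of dimension at most $n-3$.

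A point where (b) fails belongs to one of the compact sets
$$S_{ij}=\{x\in\partial K:\text{ some unit outer normal at }x\text{ is orthogonal to }u_i\text{ and }u_j\},\qquad i\ne j .$$
Let $\pi$ be the orthogonal projection onto $\{u_i,u_j\}^\perp$. It maps $S_{ij}$ into the relative boundary of $\pi K$, which is homeomorphic to $S^{n-3}$. Two points of $S_{ij}$ with the same image lie on a common supporting hyperplane of $K$, and so coincide. Hence $S_{ij}$ embeds in $S^{n-3}$. Now apply (C). ∎

## 3. FUNCTIONS AND NORMS

We shall first prescribe a path and then find a convex function on which the algorithm follows it, as Bolte and Pauwels [2] do in the smooth case.

**DEFINITION.** A function $F$ on $\mathbb R^n$ is *admissible* if
$$F(x)=\mu|x|^2+\sup_{(a,b)\in\mathcal A}\,(a+\langle b,x\rangle),$$
where $\mu>0$ and $\mathcal A$ is a nonempty bounded subset of $\mathbb R\times\mathbb R^n$.

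Admissible functions are strongly convex. Their search sequences are always taken along $e_1,\dots,e_n$. The first lemma is the standard interpolation criterion for strongly convex functions; see Taylor, Hendrickx and Glineur [9].

**LEMMA 3.1.** *Let $\{(y_\alpha,g_\alpha,p_\alpha)\}$ be a bounded family in $\mathbb R^n\times\mathbb R\times\mathbb R^n$. Assume that, for some $c>0$ and all $\alpha,\beta$,*
$$g_\beta-g_\alpha-\langle p_\alpha,y_\beta-y_\alpha\rangle\ge c|y_\beta-y_\alpha|^2 . \tag{3}$$
*Then*
$$F(x)=\sup_\alpha\Big\{g_\alpha+\langle p_\alpha,x-y_\alpha\rangle+\frac c2|x-y_\alpha|^2\Big\} \tag{4}$$
*is admissible, and $F(y_\alpha)=g_\alpha$. If $p_\alpha\perp e_i$, then $y_\alpha$ minimizes $F$ on $y_\alpha+\mathbb Re_i$.*

*Proof.* Expanding the squares shows that $F$ is admissible. By (3), the supremum at $y_\beta$ is attained for $\alpha=\beta$. Thus $F(y_\beta)=g_\beta$ and $p_\beta\in\partial F(y_\beta)$. ∎

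**DEFINITION.** Let $X$ be strictly convex and $0<\varepsilon<1$. An *$\varepsilon$-renorming* of $X$ is a strictly convex norm $\|\cdot\|'$ satisfying
$$(1-\varepsilon)\|y\|\le\|y\|'\le(1+\varepsilon)\|y\|,$$
which is uniformly convex if $\|\cdot\|$ is.

**LEMMA 3.2.** *Let $u_1,\dots,u_n$ be a basis of a proper subspace $U$ of a strictly convex space $X$. Let $F$ be admissible, let $V\subset\mathbb R^n$ be nonempty and bounded, and let $0<\varepsilon<1$. There exist an $\varepsilon$-renorming, an open set $O\subset X$, a continuous surjection $\chi:O\to\mathbb R^n$, and a function $\tau:O\to(0,\infty)$ with the following property.*

*If $f\in O$, $\chi(f)\in V$, and $\{x^{(k)}\}$ is a search sequence for $F$ starting at $\chi(f)$, then the search sequence for $f$ in the new norm, with the same indices, is*
$$u^{(k)}=\tau(f)\sum_{i=1}^n\big(x_i^{(k)}-x_i^{(0)}\big)u_i .$$

*Proof.* Choose $f_0$ with $\|f_0\|=\operatorname{dist}(f_0,U)=1$. Choose $\lambda\in X^*$ of norm one which vanishes on $U$ and has $\lambda(f_0)=1$. Let $\xi:X\to\mathbb R^n$ be bounded and linear, with $\xi(f_0)=0$ and $\xi(u_i)=-e_i$. Put
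$$w(y)=y-\lambda(y)f_0+\sum_i\xi_i(y)u_i .$$
Then $(\lambda,\xi,w)$ is an isomorphism of $X$ onto $\mathbb R\times\mathbb R^n\times(\ker\lambda\cap\ker\xi)$. For small $\delta>0$ define
$$Q(t,v)=t^2+\delta^2\mu|v|^2+\sup_{(a,b)\in\mathcal A}\big(\delta^4at^2+\delta^3t\langle b,v\rangle\big),$$
$$N(y)^2=Q(\lambda(y),\xi(y))+\delta^2\|w(y)\|^2 .$$

Each form under the supremum is at most $C\delta^2(t^2+\delta^2\mu|v|^2)$ in absolute value. So $Q$ is the sum of $\frac12(t^2+\delta^2\mu|v|^2)$ and a supremum of nonnegative quadratic forms. Hence $\sqrt Q$ is a strictly convex norm on $\mathbb R^{n+1}$, and is uniformly convex by compactness. Also,
$$|N(y)^2-\lambda(y)^2|\le C\delta^2\|y\|^2 .$$
Strict and uniform convexity are preserved by $l_2$-sums of two spaces and by maxima of two equivalent norms. For small $\delta$ it follows that
$$\|y\|'=\max\{(1-\varepsilon)\|y\|,\,N(y)\}$$
is an $\varepsilon$-renorming.

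Set $O=\{f:|\lambda(f)-1|<\delta,\ \|w(f)\|<\delta\}$, $\tau=\delta\lambda$, and $\chi=\xi/\tau$. If $f\in O$ and $u=\tau(f)\sum_i(x_i-\chi_i(f))u_i$, then
$$N(f-u)^2=\lambda(f)^2+\delta^2\|w(f)\|^2+\delta^4\lambda(f)^2F(x).$$
Thus searches for $N$ correspond to searches for $F$.

All search sequences for $F$ starting in $V$ remain in one bounded sublevel set. For $x$ in this set we have $\|f-u-f_0\|\le C\delta$. If $\delta$ is small, $\|\cdot\|'$ therefore agrees with $N$ near $f-u$. A local minimum of a convex function on a line is a global one, so the two norms give the same search sequences. ∎

## 4. THE CYCLIC ALGORITHM

Taking $\Gamma_0=S^{n-3}$ in the next theorem shows that the bound of Theorem 2.4 is attained for every $n\ge4$.

**THEOREM 4.1.** *Let $u_1,\dots,u_n$, $n\ge4$, be a basis of a proper subspace of a strictly convex space $X$. Let $\Gamma_0\subset S^{n-3}$ be a continuum, and let $0<\varepsilon<1$. There exist an $\varepsilon$-renorming and a nonempty open set of $f\in X$ for which the cluster set of the cyclic algorithm is the image of $\Gamma_0$ under an injective affine map.*

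The path will run around $2n$ edges of a small cube, as in Powell's example [6]. The cube will drift in a subspace of codimension two while it shrinks.

Define $d_j$ for all integers $j$ by $d_j=e_j$, $1\le j\le n$, and $d_{j+n}=-d_j$. Define $v_j$ by $v_0=0$ and $v_j-v_{j-1}=d_j$. The $v_j$ are vertices of the unit cube, and have period $2n$. Define $q_j\in\mathbb R^n$ by
$$\langle q_j,d_l\rangle=\sin\frac{(j-l)\pi}{n}\qquad\text{for all }l .$$
These numbers are positive for $j-n<l<j$ and negative for $j<l<j+n$. Hence
$$\langle q_j,d_j\rangle=0,\qquad \langle q_j,v_j-v_l\rangle>0\quad\text{if }l\not\equiv j-1,\,j\pmod{2n}. \tag{5}$$
The $q_j$ span a plane. Its orthogonal complement $Z$ has dimension $n-2$ and contains none of the $d_j$. We regard $\Gamma_0$ as a subset of the unit sphere of $Z$, and put $B=\{z\in Z:|z|\le2\}$.

The proof has two steps. The first produces a slow motion in $Z$ with cluster set $\Gamma_0$. The second makes the algorithm follow it.

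**LEMMA 4.2.** *For every $\eta>0$ there exist $C^2$ maps $s:B\to\mathbb R$ and $T:B\to Z$, a set $\Omega\subset B$ with $T(\Omega)\subset\Omega$, a point $z_0\in\Omega$, and $\kappa>0$, such that*

(a) *the $C^2$ norms of $s$ and $T-I$ are at most $\eta$;*

(b) *on $\Omega$ we have $s(z)>0$, $|Tz-z|\le\eta s(z)$, and $|z|^2-|Tz|^2\ge\kappa s(z)^2$;*

(c) *the cluster set of $\{T^rz_0\}$ is $\Gamma_0$.*

*Proof.* Fix a point of $\Gamma_0$. For each $N$ there is a finite chain of points of $\Gamma_0$ which begins and ends there, has steps shorter than $1/N$, and comes within $1/N$ of every point of $\Gamma_0$. Join consecutive points by short great circle arcs. Traverse the chains in turn as $t$ decreases from $1$ to $0$, with all derivatives vanishing at the junctions. We obtain a smooth curve $\gamma(t)$ on the sphere whose cluster set as $t\to0$ is $\Gamma_0$.

Put $z(t)=\sqrt{1+t}\,\gamma(t)$. Let $\Lambda(t)\ge1$ be a continuous bound for the first three derivatives of $z$ on $[t/2,t]$. Given $0<\beta<1/2$, choose a smooth positive function $a$ on $(0,1)$ with
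$$|a|+|a'|+|a''|\le\beta\, t(1-t)/\Lambda(t).$$
A locally finite sum of bump functions with small coefficients will do. The function $D(t)=z(t-a(t)^2)-z(t)$ satisfies
$$|D|\le\Lambda a^2\le\beta a,\qquad |D|+|D'|+|D''|\le C\beta\, t(1-t).$$
So $a$ and $D$, extended by zero, are of class $C^2$ on $\mathbb R$. Set
$$s(z)=a(|z|^2-1),\qquad Tz=z+D(|z|^2-1),\qquad \Omega=\{z(t):0<t<1\}.$$
Then $Tz(t)=z(t-a(t)^2)$. For small $\beta$ we obtain (a) and (b), with $\kappa=1$.

Along any orbit in $\Omega$ the parameters satisfy $t_{r+1}=t_r-a(t_r)^2$, and therefore decrease to $0$. The oscillation of $z$ on $[t_{r+1},t_r]$ is at most $\beta a(t_r)$, which tends to zero. This gives (c). ∎

**LEMMA 4.3.** *Assume that* (a) *and* (b) *hold, with $\eta$ sufficiently small in terms of $n$. Then there exist an admissible $F$ and a neighborhood $V$ of $z_0$ in $\mathbb R^n$ such that the cyclic algorithm, started anywhere in $V$, satisfies $x^{(2nr)}=T^rz_0$ for all $r\ge1$.*

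*Proof.* Discard from $\Omega$ all points $z\ne z_0$ with $|z|>|Tz_0|$. The remaining set is still invariant under $T$. Let $P_j$ be the projection onto the first $\min\{j,n\}$ coordinates, and put $\Delta(z)=|z|^2-|Tz|^2$. For $z\in B$ and $0\le j\le2n$ define
$$y_j(z)=z+s(z)v_j+P_j(Tz-z),\qquad g_j(z)=|z|^2-\frac j{2n}\Delta(z).$$
Then $y_0(z)=z$, the difference $y_j(z)-y_{j-1}(z)$ is parallel to $d_j$, and
$$y_{2n}(z)=Tz,\qquad g_{2n}(z)=|Tz|^2. \tag{6}$$
The functions $y_j(z)-z$ and $g_j(z)-|z|^2$ have $C^2$ norms at most $C\eta$. In this proof $C$ depends only on $n$. We shall choose a large $M$, depending only on $n$, and then take $\eta$ so that $M\eta$ is small.

Fix $z\in\Omega$ and $1\le j\le2n$. We seek $p=p_j(z)$ of the form $Mq_j+p'$, with $p'\in Z\oplus\mathbb Rd_j$, such that
$$\langle p,d_j\rangle=0,\qquad \langle p,Dy_j(z)h\rangle=Dg_j(z)h\quad\text{for all }h\in Z. \tag{7}$$
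This is a square linear system for $p'$. Its matrix is within $C\eta$ of the nonsingular matrix obtained by replacing $Dy_j(z)h$ with $h$. Since $q_j$ is orthogonal to $Z$ and $d_j$, its right-hand side is bounded by $C(1+M\eta)$. So it has a unique solution, and $|p'|\le C$.

Put $\varphi_l(w)=g_l(w)-\langle p,y_l(w)\rangle$. By (7), $z$ is a critical point of $\varphi_j$. The Hessian of $\varphi_j$ on $B$ is within $CM\eta$ of $2I$. Hence
$$\varphi_j(w)-\varphi_j(z)\ge\tfrac12|w-z|^2,\qquad w\in B. \tag{8}$$
Now let $w\in\Omega$. Since $p\perp d_j$,
$$\varphi_{j-1}(w)-\varphi_j(w)=\frac{\Delta(w)}{2n}\ge\frac\kappa{2n}s(w)^2. \tag{9}$$
By (b) we also have $\Delta(w)\le C\eta s(w)$. If $l\not\equiv j-1,j$, then (5) and (b) give
$$\varphi_l(w)-\varphi_j(w)\ge s(w)\big(M\langle q_j,v_j-v_l\rangle-C-CM\eta\big)\ge s(w)\ge s(w)^2, \tag{10}$$
provided $M$ is large enough.

We have $|y_l(w)-y_j(w)|\le Cs(w)$ and $|y_j(w)-y_j(z)|\le C|w-z|$. It follows from (8)–(10) that
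$$\varphi_l(w)-\varphi_j(z)\ge c\,|y_l(w)-y_j(z)|^2,\qquad 1\le l\le2n,$$
where $c$ depends only on $n$ and $\kappa$. In the case $j=1$, $l=2n$, we first use (6) to replace $(2n,w)$ by $(0,Tw)$. This is (3) for the triples
$$(y_j(z),g_j(z),p_j(z)),\qquad z\in\Omega,\quad 1\le j\le2n .$$
Let $F$ be given by (4). Then $y_j(z)$ minimizes $F$ on $y_{j-1}(z)+\mathbb Rd_j$. Two cycles of the algorithm thus take $z$ to $Tz$.

It remains to vary the starting point. Let $1\le j\le n$. The value $g_j(z_0)$ differs from the value in every other triple by at least $\Delta(z_0)/2n$. Since $F$ is Lipschitz on bounded sets, $y_j(z_0)$ is at a positive distance from the set of the other base points. By (3), the other quadratics in (4) lie below $g_j(z_0)$ at $y_j(z_0)$ by a fixed positive amount. They are uniformly Lipschitz on bounded sets. So near $y_j(z_0)$ the function $F$ equals the single quadratic based there.

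On any line parallel to $e_j$, this quadratic is smallest where the $j$th coordinate equals that of $y_j(z_0)$. This is also the $j$th coordinate of $y_n(z_0)$. If we start close to $z_0$, the first $n$ steps therefore replace the coordinates, one at a time, by those of $y_n(z_0)$. From then on the sequence coincides with the one starting at $z_0$. ∎

*Proof of Theorem 4.1.* By Lemmas 4.2, 4.3 and 2.1, the cyclic algorithm for $F$ has cluster set $\Gamma_0$ for all starting points in a nonempty bounded open set $V$. Apply Lemma 3.2, and take $f\in\chi^{-1}(V)$. ∎

**EXAMPLE.** For $n=4$, identify $Z$ with $\mathbb C$. For small $\beta>0$ put
$$s(z)=\beta(|z|^2-1),\qquad Tz=\big(1+i\beta s(z)-\beta^2s(z)^2\big)z,\qquad\Omega=\{1<|z|^2\le2\}.$$
With $t=|z|^2-1$ and $b=\beta^2t$, the map $T$ replaces $t$ by $t-(1+t)(b^2-b^4)$. So $\Omega$ is invariant, and (a) and (b) hold. Along an orbit, both $t_r$ and the increments of the argument are of exact order $1/r$. The cluster set is therefore the whole unit circle.

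The family of triples in Lemma 4.3 is now semialgebraic, and by the Tarski–Seidenberg theorem so is $F$. Thus *there is a strongly convex semialgebraic function on $\mathbb R^4$ for which exact cyclic coordinate descent diverges from an open set of starting points.* The proof of Theorem 2.4 shows that there is no such function on $\mathbb R^3$.

## 5. ARBITRARY ORDERS

The construction of Section 4 uses the cyclic order. We now show that divergence can be forced independently of the order.

**THEOREM 5.1.** *Let $u_1,\dots,u_n$, $n\ge4$, be a basis of a proper subspace of a strictly convex space $X$, and let $0<\varepsilon<1$. There exist an $\varepsilon$-renorming and an $f\in X$ such that, at each stage of every search sequence, exactly one of the directions reduces the error. The greedy algorithm, and every search sequence which uses each direction infinitely often, has an ellipse as its cluster set.*

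In particular, if the indices are drawn independently and uniformly at random, the algorithm diverges with probability one.

We work in $\mathbb R^4$. Put $a_i=(\cos(i\pi/4),\sin(i\pi/4))$, $i=1,\dots,4$. We picture $x\in\mathbb R^4$ as the four lines
$$\{z\in\mathbb R^2:\langle z,a_i\rangle=x_i\},$$
so that a step of the algorithm translates one line. For a pair $I$ of indices, let $W_I(x)$ be the intersection of the corresponding lines. It is linear in $x$ and depends only on the coordinates in $I$. Let $Lz=(\langle z,a_i\rangle)_{i=1}^4$ be the position in which all four lines pass through $z$. We shall move the lines along a spiral, in an order which keeps their intersections on its inner side.

Let $\kappa>0$ be small. In this section $c$ and $C$ are absolute constants; in particular, they do not depend on $\kappa$. For each $N\ge N_0$, divide $[N\pi/4,(N+1)\pi/4]$ into $2^N$ equal parts. Call the resulting points $\theta_0<\theta_1<\cdots$, and put
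$$\delta_r=\theta_{r+1}-\theta_r,\qquad\tau_r=\sum_{s\ge r}\delta_s^2,\qquad z_r=\sqrt{1+\kappa\tau_r}\,(\cos\theta_r,\sin\theta_r).$$
Take $N_0$ so large that $\delta_0\le\kappa$ and $\tau_0\le\kappa/2$.

The $r$th *chord* is the segment from $z_r$ to $z_{r+1}$. Its length is comparable to $\delta_r$, and its direction has angle $\pi/2+\theta_r+\delta_r/2+O(\kappa\delta_r)$. Let $\alpha_i(r)\in(0,\pi)$ be the counterclockwise angle from this chord to line $i$. Since every multiple of $\pi/4$ beyond $\theta_0$ is a division point,
$$\sin\alpha_i(r)\ge c\delta_r. \tag{11}$$

In *round $r$* we move the lines from $z_r$ to $z_{r+1}$, one at a time, in order of decreasing $\alpha_i(r)$. This defines points $y^{(k)}\in\mathbb R^4$ with $y^{(4r)}=Lz_r$.

Rounds $r$ and $r+1$ have the same order unless $\theta_{r+1}$ is a multiple of $\pi/4$. In this *exceptional case* the line $i$ which moved last now moves first, and the others keep their order. We then have $a_i=\pm(\cos\theta_{r+1},\sin\theta_{r+1})$ and $\delta_{r+1}=\delta_r/2$. Therefore
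$$\frac{\langle z_{r+2}-z_r,a_i\rangle}{\langle z_{r+1}-z_r,a_i\rangle}=\frac{\cos(\delta_r/2)-\cos\delta_r+O(\kappa\delta_r^2)}{1-\cos\delta_r+O(\kappa\delta_r^2)}\ge\frac12 . \tag{12}$$

Define values $g_k$ by $g_{4r}=\kappa\tau_r+\tau_r^2$ and linear interpolation in $k$. Then
$$\tfrac14\kappa\delta_r^2\le g_k-g_{k+1}\le\tfrac12\kappa\delta_r^2,\qquad4r\le k<4r+4. \tag{13}$$
Put $\Lambda_r=1+2\tau_r/\kappa\in[1,2]$, and consider the affine functions
$$A_{I,r}(x)=g_{4r}+2\Lambda_r\langle z_r,W_I(x)-z_r\rangle .$$
Let $R(I,r)$ be the set of $l$ such that, at $y^{(l)}$, both lines in $I$ have been moved exactly $r$ times. For such $l$ we have $|l-4r|<4$ and $W_I(y^{(l)})=z_r$.

**LEMMA 5.2.** *Let $l\notin R(I,r)$ and $4s\le l<4s+4$. Put $w=W_I(y^{(l)})$ and*
$$D=\delta_r+\delta_s+|z_s-z_r| .$$
*Let $h$ be the distance from $w$ to the line containing the $s$th chord. Then $w$ is within $2h$ of that chord, and*
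$$g_l-A_{I,r}(y^{(l)})\ge c(D^2+h).$$

*Proof.* We first note that
$$\delta_r+\delta_t\le C\big(|z_t-z_r|+|\tau_t-\tau_r|\big),\qquad t\ne r. \tag{14}$$
By symmetry let $r<t$, so that $\delta_t\le\delta_r$. If $\theta_t-\theta_r\le\pi$, then $|z_t-z_r|\ge c\delta_r$. Otherwise an angle $\pi$ has been covered by steps of size at least $\delta_r/16$, and so $\tau_r-\tau_t\ge c\delta_r$.

Direct expansion gives, for every $t$,
$$g_{4t}-A_{I,r}(y^{(l)})=(\tau_t-\tau_r)^2+\Lambda_r\big(|z_t|^2-|w|^2+|w-z_r|^2\big). \tag{15}$$

Suppose that both lines in $I$ have been moved $t$ times. Then $t\in\{s,s+1\}$, $t\ne r$, $w=z_t$ and $h=0$. By (14), the right side of (15) is at least $cD^2$.

Suppose instead that just one of them has been moved in round $s$. By our choice of order, $w$ is the apex of a triangle based on the $s$th chord, on the side facing the origin. The sum of its base angles is $\pi/4$, $\pi/2$ or $3\pi/4$. So both base angles are at most $3\pi/4$, and one is at least $\pi/8$. Together with (11), this gives
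$$c\delta_s^2\le h\le C\delta_s .$$
It also shows that the nearest point $w_0$ of the chord satisfies $|w-w_0|\le2h$.

Let $\nu$ be the inner unit normal of the chord. We have $\langle w-w_0,\nu\rangle=h$, $|w_0+\nu|\le C\kappa$ and $|w_0|\le|z_s|$. Therefore
$$|w|^2\le|z_s|^2-2h+C\kappa h\le|z_s|^2-h .$$
With $t=s$, the right side of (15) is at least $(\tau_s-\tau_r)^2+h+|w-z_r|^2$. Now $|w-z_s|^2\le C\delta_s^2\le Ch$. Using (14) if $s\ne r$, we obtain the lower bound $c(D^2+h)$.

In both cases $|g_l-g_{4t}|\le2\kappa\delta_s^2$. For small $\kappa$ this error is absorbed by $cD^2$. ∎

**LEMMA 5.3.** *Suppose that the step from $y^{(k)}$ to $y^{(k+1)}$ moves line $i$, and let $j\ne i$. There is an affine function $E$, independent of $x_j$ and with gradient bounded by $C$, such that $E(y^{(k)})=g_k$ and*
$$g_l-E(y^{(l)})\ge c\kappa\,|y^{(l)}-y^{(k)}|^2\qquad\text{for all }l. \tag{16}$$

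*Proof.* Let $4r\le k<4r+4$. In the notation of Lemma 5.2 we always have $|y^{(l)}-y^{(k)}|\le CD$. Consider the two lines other than $i$ and $j$.

*Case 1: one of them moves after line $i$ in round $r$.* Let $I$ consist of that line and line $i$, and put
$$E=A_{I,r}+g_k-g_{4r}.$$
Here $k$ is the last element of $R(I,r)$, and $E(y^{(l)})=g_k$ for all $l\in R(I,r)$. For its earlier elements, $g_l-g_k\ge\kappa\delta_r^2/4$ and $|y^{(l)}-y^{(k)}|\le C\delta_r$. This gives (16) on $R(I,r)$. For the other $l$, (16) follows from Lemma 5.2, since $g_k\le g_{4r}$.

*Case 2: both move before line $i$ in round $r$.* Let $I$ consist of these two lines. Put
$$b(x)=x_i-\langle W_I(x),a_i\rangle,\qquad b_0=\langle z_{r+1}-z_r,a_i\rangle,$$
$$E(x)=A_{I,r+1}(x)+g_k-g_{4r+4}-10\kappa\delta_r^2\Big(1+\frac{b(x)}{b_0}\Big).$$
By (11),
$$|b_0|\ge c\delta_r\sin\alpha_i(r)\ge c\delta_r^2, \tag{17}$$
so the gradient of $E$ is bounded.

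The set $R(I,r+1)$ contains $k$, and $|y^{(l)}-y^{(k)}|\le C\delta_r$ for each of its elements $l$. If such an $l$ satisfies $l\le k$, then $b(y^{(l)})=-b_0$. Thus $E(y^{(l)})=g_k$, and (16) follows from (13).

If $l\in R(I,r+1)$ and $l>k$, then line $i$ has been moved $r+1$ or $r+2$ times. In the first event $1+b(y^{(l)})/b_0=1$. The second can occur only in the exceptional case, with line $i$ last in round $r$, and then this quantity is the ratio in (12). Since $g_k-g_l\le4\kappa\delta_r^2$, we get in either event
$$g_l-E(y^{(l)})\ge5\kappa\delta_r^2-4\kappa\delta_r^2=\kappa\delta_r^2 .$$

Finally, let $l\notin R(I,r+1)$. We apply Lemma 5.2 with $r+1$ in place of $r$, which changes $D$ by at most a constant factor. The number $|b(y^{(l)})|$ is the distance from $w$ to line $i$. That line passes through an end of the $s$th chord, and the directions of the $r$th and $s$th chords differ by at most $CD$. Hence
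$$|b(y^{(l)})|\le C\delta_s\sin\alpha_i(s)+2h\le C\delta_s\big(\sin\alpha_i(r)+D\big)+2h .$$
By (17),
$$\delta_r^2\,\frac{|b(y^{(l)})|}{|b_0|}\le C(\delta_r\delta_s+\delta_sD+h)\le C(D^2+h).$$
So $E$ and $A_{I,r+1}$ differ at $y^{(l)}$ by at most $C\kappa(D^2+h)$. For small $\kappa$, Lemma 5.2 gives (16). ∎

*Proof of Theorem 5.1.* Fix $\kappa$ small enough for the preceding lemmas. Apply Lemma 3.1 to all the triples $(y^{(k)},g_k,\nabla E)$ supplied by Lemma 5.3. We obtain an admissible $F$ on $\mathbb R^4$ with $F(y^{(k)})=g_k$.

Suppose that step $k$ moves line $i$. A search from $y^{(k)}$ along any $e_j$, $j\ne i$, stays at $y^{(k)}$. A search along $e_i$ ends at $y^{(k+1)}$, unless step $k+1$ also moves line $i$. In that case step $k+2$ moves a different line, and the search ends at $y^{(k+2)}$. In either case the value strictly decreases.

Every search sequence starting at $y^{(0)}$ therefore stays among the $y^{(k)}$, and exactly one direction improves each of its terms. If it is greedy, or uses each direction infinitely often, it advances infinitely often. Since $\theta_r\to\infty$, $\delta_r\to0$ and $|z_r|\to1$, its cluster set is then the image of the unit circle under the injective linear map $L$.

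If $n>4$, add $\mu\sum_{i>4}x_i^2$ to $F$, with $\mu$ as in the definition of admissibility, and start the new coordinates at zero. They never move. The theorem now follows from Lemma 3.2, with $V$ consisting of the starting point. ∎

Theorems 2.4 and 5.1 give the following characterization.

**COROLLARY 5.4.** *Let $u_1,\dots,u_n$ be a basis of a proper subspace of a strictly convex space $X$. The following are equivalent.*

(a) *The cyclic algorithm converges for every $f$ and every equivalent strictly convex norm.*

(b) *The greedy algorithm converges for every $f$ and every equivalent strictly convex norm.*

(c) *$n\le3$.*

*Remark.* We may take $X$ to be five-dimensional. By the Banach–Mazur theorem, the renormed space embeds isometrically in $C[0,1]$. So divergence occurs in the uniform norm with four directions, even though every one-dimensional best approximant encountered is unique. We do not know whether it can occur in a strictly convex subspace of $L^1$. Nor do we know whether, for $n\ge4$, some linearly dependent spanning family gives convergence in every strictly convex norm.
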